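\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\III}{\mathrm{III}}
\newcommand{\IV}{\mathrm{IV}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[Quadratic diagonal with positive leading coefficient]{Bivariate natural exponential families with quadratic diagonal: the case of a positive leading coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We classify, up to affine maps, the natural exponential families on $\RR^2$ whose variance function has the diagonal
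\[
\left(Am_1^2+am_1+bm_2+c,\ Am_2^2+a'm_1+b'm_2+c'\right)
\]
with $A>0$ and $b\neq0$. Matysiak treated $A<0$ and left this case open. There are eight types. Their exact parameter ranges are given in closed form for all $A>0$, except for one endpoint in one type, for which we obtain a closed form when $A\le2$ and two-sided bounds when $A>2$. In the course of the proof we determine, for all $r>0$ and all positive integers $p,q$, when $(1-x-y+zx^py^q)^{-r}$ has non-negative Taylor coefficients.
\end{abstract}
\maketitle

\section{Introduction}

We first fix the notation for natural exponential families (NEFs), following \cite{Le}. Let $\mu$ be a positive measure on $\RR^n$, let
\[
L(\theta)=\int e^{\langle\theta,x\rangle}\mu(dx)
\]
be its Laplace transform, and let $\Theta$ be the interior of $\{L<\infty\}$. If $\Theta\ne\emptyset$ and no affine hyperplane carries $\mu$, the probabilities $e^{\langle\theta,x\rangle}\mu(dx)/L(\theta)$, $\theta\in\Theta$, form the \emph{NEF generated by} $\mu$. With $k=\log L$, their means are $m=k'(\theta)$. The covariance matrix $k''(\theta)$, viewed as a function $V(m)$ of the mean, is the \emph{variance function}. It determines the family.

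Several classifications start from the form of the whole of $V$. Morris \cite{Mo} found the quadratic variance functions on the line, and Casalis \cite{Ca} found those of the form $Am\otimes m+B(m)+C$, with $B$ linear, on $\RR^n$. Other results prescribe only a part of $V$. Letac and Weso{\l}owski \cite{LW} allow an unknown scalar function multiplying a fixed matrix. Bar-Lev et al.\ \cite{BL} assume only that each $V_{ii}$ depends on $m_i$ alone.

In the plane, the next step is to let $V_{ii}$ be $Am_i^2$ plus an affine function of both means. Chachulska \cite{Ch} studied $A=0$. Matysiak \cite{Ma} showed that for $A<0$ the family is generated by a convolution power of a measure with at most four atoms. She left aside $A>0$, pointing out that the candidates for $L$ are then much more varied. We know of no later treatment of that case, and it is the subject of this paper.

We prove that for $A>0$, apart from the families of \cite{BL}, there are eight types. They include discrete, continuous and mixed laws, and some of the families exist only for $A\le2$. All parameter ranges are explicit, except for one endpoint when $A>2$ (Remark \ref{r:open}). The main difficulty is that the candidate masses and densities are alternating sums, whose sign has to be decided.

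Section \ref{s:main} states the classification, Theorem \ref{class}, and the positivity result behind it, Theorem \ref{pos}. They are proved in Sections \ref{s:class} and \ref{s:pos}, respectively. The case analysis that establishes Proposition \ref{forms} is in Appendix \ref{app}.

\section{Main Results}\label{s:main}

We consider NEFs on $\RR^2$ with
\begin{equation}\label{diag}
\operatorname{diag}V(m)=\left(Am_1^2+am_1+bm_2+c,\ Am_2^2+a'm_1+b'm_2+c'\right).
\end{equation}
The case $b=a'=0$ belongs to \cite{BL}. Exchanging the coordinates if necessary, we therefore assume $b\neq0$.

We write $\NN=\{1,2,\dots\}$, $(r)_n=r(r+1)\cdots(r+n-1)$, $0^0=1$ and $\theta=(s,t)$. Each function $R$ listed below is positive on
\[
U=\{(s,t):-\tfrac32<s<-1,\ t<-T\}
\]
for large $T$. Given $r>0$, we call $R$ \emph{admissible} if, on such a set, $R^{-r}$ is the Laplace transform of a positive measure. The only role of $U$ is to single out a component of $\{R>0\}$. By Lemma \ref{tube}, that component is $\Theta$.

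\begin{theorem}\label{class}
Let $A>0$ and $r=1/A$. Consider the following functions $R(s,t)$.
\begin{enumerate}
\item[(I)] $1-e^s-e^t+ze^{ps+qt}$, where $p,q>0$, $p+q>1$, $(p,q)\ne(1,1)$, and either $z\le0$, or $p,q\in\NN$ and $z\le z_\I$.
\item[(II)] $-s-e^t+ze^{\kappa s+qt}$, where $q\ge1$, $\kappa=\pm1$, and either $z\le0$, or $\kappa=1$, $q\in\NN$ and $z\le z_\II$.
\item[(III)] $-s^2-t+ze^t$, where $z\le z_\III$.
\item[(IV)] $\cos s-e^t+ze^{\kappa s+qt}$, where $q\ge1$, $\kappa\in\RR$, $(q,\kappa)\ne(1,0)$, and either $z\le0$, or $q\in\NN$ and $z\le z_\IV$.
\item[(V)] $\cos s-(1+\beta s)e^t$, where $|\beta|\le2/\pi$.
\item[(VI)] $\cos s-\cos(\gamma s+\varphi)e^t$, where $0<\gamma<1$, $|\varphi|\le(1-\gamma)\pi/2$.
\item[(VII)] $s(t+s^2)-\gamma$, where $\gamma\ge0$.
\item[(VIII)] $-t\cos s-(s-\varphi)\sin s$, where $|\varphi|\le\pi/2$.
\end{enumerate}
Each of them is admissible, and the measure with Laplace transform $R^{-r}$ generates an NEF, some affine image of which satisfies \eqref{diag} with this $A$ and with $b\ne0$. Conversely, every NEF satisfying \eqref{diag} with this $A$ and with $b\neq0$ is an affine image of one of these.

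The endpoints $z_\I,\dots,z_\IV$ are those of Theorem \ref{pos}. For $A\le2$ they are equal, respectively, to
\begin{equation}\label{star}
z^*_\I=\frac{(p+q-1)^{p+q-1}}{p^pq^q},\quad
z^*_\II=\frac{e^{q-1}}{q^q},\quad
z^*_\III=\frac1e,\quad
z^*_\IV=\frac{|\Omega^\Omega|}{q^q},
\end{equation}
where $\Omega=q-1+i\kappa$ and the power is the principal one.
\end{theorem}

\begin{remark}
For $z=0$, types (I)--(IV) are simple quadratic families from \cite{Ca}. The eight types correspond to configurations of the roots of the quartic introduced in \cite{Ma}. For $A<0$ only real exponentials survive in $R$, as in type (I); see Remark \ref{r:neg}.
\end{remark}

The sharp bounds on $z$ come from the following result.

\begin{theorem}\label{pos}
Let $r>0$, $z>0$ and $p,q\in\NN$. Take $\kappa=1$ in \textup{(II)} and $(q,\kappa)\ne(1,0)$ in \textup{(IV)}. The functions given by the formulas \textup{(I)--(IV)} are admissible if and only if $z$ is at most $z_\I,\dots,z_\IV$, respectively. If $r\ge1/2$, these numbers are given by \eqref{star}. For all $r>0$,
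\begin{align*}
z_\I&=\min\left\{z_\I^*,\ \min_{0\le i<p,\ 0\le j<q}\frac{i!\,j!\,(r+i+j+1)_{p+q-1}}{(p+i)!\,(q+j)!}\right\},\\
z_\II&=\min\left\{z_\II^*,\ \min_{0\le j<q}\frac{j!}{(q+j)!}\,\frac{(r+j+q-1)^{r+j+q-1}}{(r+j)^{r+j}(q-1)^{q-1}}\right\}.
\end{align*}
If $r<1/2$, then $z_\III=0$, $z_\IV=z^*_\IV$ for $q=1$, and
\begin{equation}\label{twosided}
\frac{r}{q-1}\,z_\IV^*\le z_\IV\le z^*_\IV\qquad\text{for }q\ge2.
\end{equation}
\end{theorem}

\begin{remark}\label{r:open}
The number $z_\IV$ in \eqref{twosided} is the only constant that we do not evaluate. By \eqref{meix} and \eqref{expand} below, it is the largest $z$ such that
\[
\sum_{0\le k\le n/q}\frac{(-2^{1-q}z)^k}{k!\,(n-kq)!}\left|\Gamma\!\left(\frac{r+n+ix-k\Omega}{2}\right)\right|^2\ge0
\]
for all $n\in\NN$ and $x\in\RR$. The restriction $A\le2$ in \eqref{star} cannot be relaxed: type (III) with $0<z\le1/e$ exists exactly for $r\ge1/2$. In particular, these laws are not infinitely divisible.
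\end{remark}

\begin{remark}
For $p=q=1$ the condition $z\le1$ in (I) is known; see \cite{BL,Be} and, for $r=1$, \cite[Section 2]{SZ}. The idea of reducing the positivity of a power series to that of its diagonal goes back to Gillis, Reznick and Zeilberger \cite{GRZ}. We use a staircase of slope $q/p$ in place of the diagonal. The constant $1/e$ in (III) is the classical non-oscillation threshold for the equation $u'(y)=-zu(y-1)$, see \cite{GL}.
\end{remark}

\section{Proof of Theorem \ref{pos}}\label{s:pos}

\subsection{Auxiliary facts}
Let $\LL$ be the class of Laplace transforms of positive measures on a given open convex set. We use three standard facts. The class $\LL$ is closed under sums, products and finite positive pointwise limits. An absolutely convergent Laplace transform on an open set determines the signed measure. The Laplace transform of a positive measure on $\RR$ is singular at each finite endpoint of its interval of convergence (Landau's theorem, \cite[Chapter II]{Wi}).

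\begin{lemma}\label{tube}
Let $r>0$ and let $R$ be entire on $\mathbb C^2$. Suppose that $R^{-r}$ agrees with the Laplace transform $L$ of a positive measure on a non-empty open subset of $\{R>0\}\subset\RR^2$. Then $\Theta$ is a component of $\{R>0\}$, and
\begin{equation}\label{ridge}
|R(\theta+i\eta)|\ge R(\theta)>0,\qquad\theta\in\Theta,\ \eta\in\RR^2.
\end{equation}
\end{lemma}

\begin{proof}
By analyticity $R=L^{-1/r}$ on $\Theta$. Landau's theorem, applied along a line from a point of $\Theta$ to a boundary point, shows that $R$ cannot be positive on $\partial\Theta$. This gives the first claim.

Put $l(w)=L(\theta+w\eta)$ and $h(w)=R(\theta+w\eta)$. In a vertical strip around $i\RR$ we have $l'/l=-rh'/h$. The residues on the left are non-negative and those on the right are non-positive, so neither function vanishes. Hence $|l|=|h|^{-r}$, and $|l(i)|\le l(0)$ gives \eqref{ridge}.
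\end{proof}

We shall also need the formula for the generalized hyperbolic secant densities (see \cite{Mo}): for $\rho>0$ and $|s|<\pi/2$,
\begin{equation}\label{meix}
\frac{\Gamma(\rho)}{\cos^\rho s}=\frac{2^{\rho}}{4\pi}\int_\RR e^{sx}\left|\Gamma\!\left(\frac{\rho+ix}2\right)\right|^2dx.
\end{equation}

\begin{lemma}\label{easy}
The following are admissible for every $r>0$: types \textup{(I)--(IV)} with $z\le0$, type \textup{(IV)} with $q=1$ and $z\le e^{-\pi|\kappa|/2}$, and types \textup{(V)--(VIII)}.
\end{lemma}

\begin{proof}
If $R=D-B>0$ with $D^{-r}\in\LL$ and $B/D\in\LL$, then
\begin{equation}\label{binom}
R^{-r}=D^{-r}\sum_{k\ge0}\frac{(r)_k}{k!}(B/D)^k\in\LL.
\end{equation}
All negative powers of $1-e^s$, $-s$, $-s^2-t$ and $\cos s$ lie in $\LL$. This settles the case $z\le0$.

Next let $R=\cos s-B(s)e^t$, where $B$ is $1-ze^{\kappa s}$, $1+\beta s$ or $\cos(\gamma s+\varphi)$. In each case the hypothesis gives $B(\pm\pi/2)\ge0$. We use
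\[
\frac{e^{ws}}{\cos s}=\int_\RR\frac{e^{sx}\,dx}{2\cosh(\pi(x-w)/2)},\qquad|\Im w|<1,
\]
and its derivative in $w$. They show that $B/\cos$ is the transform of a function whose sign is, respectively, that of
\[
\cosh\tfrac{\pi(x-\kappa)}2-z\cosh\tfrac{\pi x}2,\quad
\cosh\tfrac{\pi x}2+\tfrac{\pi\beta}2\sinh\tfrac{\pi x}2,\quad
\Re\bigl(e^{i\varphi}\cosh\tfrac{\pi(x+i\gamma)}2\bigr).
\]
Each of these is a combination of $B(\pi/2)e^{\pi x/2}$ and $B(-\pi/2)e^{-\pi x/2}$ with positive coefficients. So \eqref{binom} applies.

In (VII) and (VIII) we have $R=D(s)(-t-\psi(s))$ with $D=-s$ or $D=\cos s$, and
\[
R^{-r}=\frac{D^{-r}}{\Gamma(r)}\int_0^\infty y^{r-1}e^{yt}e^{y\psi(s)}dy.
\]
It suffices to know that $e^{y\psi}\in\LL$ for $y>0$. In (VII) this is clear, as $\psi=s^2+\gamma/(-s)$. In (VIII) it follows from
\[
\psi=(s-\varphi)\tan s=\sum_{m\ge0}\left(\frac{\omega_m-\varphi}{\omega_m-s}+\frac{\omega_m+\varphi}{\omega_m+s}-2\right),\qquad\omega_m=(m+\tfrac12)\pi,
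\]
because all the fractions lie in $\LL$.
\end{proof}

For the rest of this section the assumptions of Theorem \ref{pos} are in force. We put $N=p+q-1$ in (I), and $N=q-1$ in (II) and (IV). We write $z^*$ for the relevant constant in \eqref{star}, and $\zeta=z/z^*$.

In (II) and (IV), with $D=-s$ and $D=\cos s$ respectively,
\begin{equation}\label{expand}
R^{-r}=\sum_{n\ge0}e^{nt}\sum_{0\le k\le n/q}\frac{(-z)^k(r)_{n-kN}}{k!\,(n-kq)!}\,\frac{e^{k\kappa s}}{D(s)^{r+n-kN}}.
\end{equation}
This expansion, like those used below for (I) and (III), still converges on $U$ when $z$ is replaced by $-z$. So it represents $R^{-r}$ as the transform of a signed measure, and $R$ is admissible exactly when that measure is positive.

\begin{lemma}\label{upper}
If $R$ is admissible, then $z\le z^*$.
\end{lemma}

\begin{proof}
In (II) and (IV) with $q=1$, the coefficient of $e^t$ in \eqref{expand} must be non-negative. Thus $ze^{\kappa s}\le1$ on $(-\infty,0)$, respectively on $(-\pi/2,\pi/2)$, which is the claim.

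In the other cases suppose that $\zeta>1$. Consider the following lines, parametrized by $v>0$, in (I), (II) and (IV) respectively:
\[
(e^s,e^t)=(pv/N,qv/N),\quad(s,e^t)=(-N,qv),\quad(s,e^t)=(\arg\Omega,qv/|\Omega|).
\]
On each of them $R$ is a positive multiple of $N-(N+1)v+\zeta v^{N+1}>0$. In (III) take the line $s=0$, on which $R=ze^t-t>0$. In all cases the line lies in the component of $\{R>0\}$ that contains $U$, that is, in $\Theta$. But $R$ has a zero on the complexification of the line; in (III) this follows from Hadamard's factorization theorem. This contradicts \eqref{ridge}.
\end{proof}

\subsection{Type (I)}
Put $x=e^s$, $y=e^t$, $d=p+q$, and
\[
R^{-r}=r\sum f(m,n)x^my^n,\qquad R^{-r-1}=\sum g(m,n)x^my^n,
\]
with $f=g=0$ when an index is negative. If $m,n\ge0$ and either $m<p$ or $n<q$, then $f(m,n)>0$. For $0\le i<p$ and $0\le j<q$,
\begin{equation}\label{small}
rf(p+i,q+j)=\frac{(r)_{d+i+j}}{(p+i)!\,(q+j)!}-z\,\frac{(r)_{i+j+1}}{i!\,j!}.
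\end{equation}
This is non-negative exactly when $z\le z_{ij}$, where $z_{ij}$ is the fraction in the formula for $z_\I$. Together with Lemma \ref{upper}, this proves that $z\le z_\I$ is necessary.

Assume now that $z\le z_\I$. Write $H(m,n)=zg(m-p,n-q)$ and $\delta(m,n)=np-mq$. Comparing coefficients in $x\partial_xR^{-r}$, in $y\partial_yR^{-r}$ and in $R^{-r}=R\cdot R^{-r-1}$, we get
\begin{equation}\label{euler}
\begin{aligned}
g(m-1,n)&=mf(m,n)+pH(m,n),\\
g(m,n-1)&=nf(m,n)+qH(m,n),\\
g(m,n)&=(m+n+r)f(m,n)+NH(m,n).
\end{aligned}
\end{equation}
The identity $R_y\,\partial_xR^{-r}=R_x\,\partial_yR^{-r}$ gives
\begin{equation}\label{anti}
nf(m-1,n)-mf(m,n-1)=z\,\delta(m,n)f(m-p,n-q).
\end{equation}
We prove $f\ge0$ by induction on the \emph{level} $\ell=m+n$. Suppose that $f\ge0$ at all levels below $\ell$. By the last line of \eqref{euler}, the same holds for $g$. Call a point \emph{central} if $-p<\delta\le q$.

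\emph{Step 1: only central points matter.} Let $(m-1,n)$ have level $\ell$ and $\delta(m-1,n)>q$. Then $\delta(m,n)>0$, and \eqref{anti} gives $f(m-1,n)\ge\frac mnf(m,n-1)$. At the new point $\delta$ is smaller by $d$, and still exceeds $-p$. Likewise, if $(m,n-1)$ has level $\ell$ and $\delta(m,n-1)\le-p$, then $f(m,n-1)\ge\frac nmf(m-1,n)$. Here $\delta$ grows by $d$ and stays at most $q$. In both cases, repeating the move leads to a central point of level $\ell$.

\emph{Step 2: low levels.} We have
\begin{equation}\label{coord}
dm=p\ell-\delta,\qquad dn=q\ell+\delta.
\end{equation}
So a central point with $\ell\le2d-2$ has $m<2p$ and $n<2q$, and $f\ge0$ there by \eqref{small}.

\emph{Step 3: high levels.} Let $Q_0=(m_0,n_0)$ be central, of level $\ell\ge2d-1$. Put $Q_{k+1}=Q_k-(1,0)$ if $\delta(Q_k)\le0$, and $Q_{k+1}=Q_k-(0,1)$ otherwise. All the $Q_k$ are central, and each move adds $q$ to $\delta$ modulo $d$. Hence $\delta(Q_d)=\delta(Q_0)$, so that $Q_d=Q_0-(p,q)$.

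By \eqref{euler},
\begin{align*}
p\,g(m,n)-Ng(m-1,n)&=(pr+m+\delta)f(m,n),\\
q\,g(m,n)-Ng(m,n-1)&=(qr+n-\delta)f(m,n).
\end{align*}
The points $Q_0,\dots,Q_{d-1}$ have level at least $d$. At these points \eqref{coord} gives $m\ge p>-\delta$ if $\delta\le0$, and $n>q\ge\delta$ if $\delta>0$. Thus, for $1\le k\le d-1$, the induction hypothesis yields $g(Q_{k+1})\le\frac pNg(Q_k)$ for a horizontal move and $g(Q_{k+1})\le\frac qNg(Q_k)$ for a vertical one. If the first move is horizontal, then
\[
m_0f(Q_0)=g(Q_1)-pz\,g(Q_d)\ge g(Q_1)\Bigl(1-pz\frac{p^{p-1}q^q}{N^N}\Bigr)=(1-\zeta)g(Q_1)\ge0.
\]
If it is vertical, the same bound holds for $n_0f(Q_0)$. This completes the induction.

It remains to show that $z_{ij}\ge z^*$ for $r\ge1/2$. With $\ell=i+j\le d-2$, it suffices to prove that
\begin{equation}\label{prod}
\Pi:=\prod_{k=1}^p\frac{i+k}p\prod_{k=1}^q\frac{j+k}q\le\prod_{k=1}^N\frac{\ell+k+1/2}N.
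\end{equation}
The numbers $\log k-\int_{k-1/2}^{k+1/2}\log v\,dv$, $k\in\NN$, are positive. By Stirling's formula their sum is $\frac12\log(\pi/e)$. The function $\Lambda(u)=\int_u^{u+1}\log v\,dv$ is concave, so
\begin{align*}
\log\Pi-\log\frac\pi e&\le p\Lambda\Bigl(\frac{i+1/2}p\Bigr)+q\Lambda\Bigl(\frac{j+1/2}q\Bigr)\\
&\le d\Lambda\Bigl(\frac{\ell+1}d\Bigr)\le\sum_{k=1}^d\log\frac{\ell+k+1/2}d.
\end{align*}
The ratio of the two sides of \eqref{prod} is therefore at most $\frac\pi e(1-\frac1d)^{d-1}(2-\frac3{2d})$. This is below $0.8$ for $d=2,3$, and below $\frac\pi e\cdot\frac{27}{32}<1$ for $d\ge4$.

\subsection{Type (II)}
By \eqref{expand}, the density on the horizontal line at height $q+j$, $0\le j<q$, is a positive multiple of
\[
\frac{x_+^{r+j+N}}{(q+j)!}-z\frac{(x-1)_+^{r+j}}{j!}.
\]
It is non-negative exactly when
\[
z\le z_j:=\frac{j!}{(q+j)!}\inf_{x>1}\frac{x^{r+j+N}}{(x-1)^{r+j}}.
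\]
Evaluating the infimum and using Lemma \ref{upper}, we see that $z\le z_\II$ is necessary.

For sufficiency, let $R_p$ be the function (I) with $zp^{q-1}$ in place of $z$. Then $pR_p(s/p,t-\log p)\to R(s,t)$ as $p\to\infty$, and the corresponding power series converge on a common set $U$. Clearly $z^*_\I/p^{q-1}\to z^*_\II$. The inequalities $\log(v-1)<\Gamma'(v)/\Gamma(v)<\log v$ for $v>1$ give
\[
\frac{z_{ij}}{p^{q-1}}\ge\frac{j!}{(q+j)!}\,\frac{(1+i/p)^{r+j+q-1}}{((i+r+q)/p)^{r+j}}\ge z_j\Bigl(1+\frac{r+q}p\Bigr)^{-(r+j+q-1)},
\]
where in the last step we took $x=1+(i+r+q)/p$. Hence $\liminf z_\I/p^{q-1}\ge z_\II$. Since $\LL$ is closed under limits, $R$ is admissible for $z<z_\II$, and then also for $z=z_\II$.

If $r\ge1/2$, then $z_\I=z_\I^*$, and the same limit gives admissibility for all $z\le z^*_\II$. Thus $z_\II=z_\II^*$.

\subsection{Type (III)}
Expanding in powers of $z$, we find that $R^{-r}$ is the transform of $u(x^2/4,y)/(\sqrt{4\pi}\,\Gamma(r))$, where
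\[
u(\xi,y)=\sum_{0\le k<y}\frac{(-z)^k}{k!}(y-k)^{k+r-3/2}e^{-\xi/(y-k)}.
\]
We may disregard integer values of $y$. If $r<1/2$, then $u(0,y)\to-\infty$ as $y\downarrow1$, so $R$ is not admissible.

Let $r>1/2$ and $z\le1/e$. Then $h(t)=ze^t-t$ has a zero $t_0>0$, and
\[
h(t)=(t_0-t)\Bigl(1-t_0\int_0^1e^{(t-t_0)v}dv\Bigr).
\]
So $h^{1/2-r}\in\LL$ near $t=-\infty$. Termwise integration gives
\[
\int_0^\infty e^{ty}u(0,y)\,dy=\Gamma(r-\tfrac12)\,h(t)^{1/2-r}.
\]
Therefore $u(0,y)\ge0$, and by continuity this also holds for $r=1/2$. Finally,
\[
y\,\partial_\xi u(\xi,y)+u(\xi,y)=z\,u(\xi,y-1).
\]
By induction on $\lfloor y\rfloor$, the function $e^{\xi/y}u(\xi,y)$ is non-decreasing in $\xi\ge0$, and hence non-negative.

\subsection{Type (IV)}
Lemmas \ref{easy} and \ref{upper} settle $q=1$. Let $q\ge2$, $0<\zeta\le1$, $\tau=\kappa/N$ and $s_*=\arctan\tau$. Replace $s$ by $s+s_*$ and $e^t$ by $qye^{-\tau s}/|\Omega|$. Then $R$ becomes a positive multiple of $e^{-\tau s}(E(s)-W(y))$, where
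\[
E(s)=e^{\tau s}(\cos s-\tau\sin s),\qquad W(y)=\frac{qy-\zeta y^q}N.
\]
By \eqref{meix}, $\Gamma(\rho)E^{-\rho}$ is the Laplace transform of
\begin{equation}\label{urho}
u_\rho(x)=\frac{(2\cos s_*)^\rho}{4\pi}\,e^{s_*X}\,\Gamma\Bigl(\frac{\rho+iX}2\Bigr)\Gamma\Bigl(\frac{\rho-iX}2\Bigr),\qquad X=x+\tau\rho.
\end{equation}
Let $w_{nj}$ be the coefficient of $y^n$ in $W^j/j!$. Then $R$ is admissible exactly when all the functions
\[
f_n=\sum_{j=0}^nw_{nj}u_{r+j}
\]
are non-negative on $\RR$. Note that $w_{n0}=0$ for $n\ge1$. From $yW'=q(y-\zeta y^q)/N$ and $W-yW'/q=y$ we get
\begin{equation}\label{w}
nw_{nj}=\frac qN(w_{n-1,j-1}-\zeta w_{n-q,j-1}),\qquad\Bigl(j-\frac nq\Bigr)w_{nj}=w_{n-1,j-1}.
\end{equation}
Put
\[
\Phi(\rho)=\rho\,u_\rho(0),\qquad Z_n=\sum_{j\ge1}w_{nj}\Phi(r+j-1).
\]
The next lemma reduces the positivity of the function $f_n$ to that of the single number $Z_n$.

\begin{lemma}\label{wind}
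Let $n\ge1$. If $f_{n-1}>0$ on $\RR$ and $Z_n>0$, then $f_n>0$ on $\RR$.
\end{lemma}

\begin{proof}
By \eqref{urho}, $f_n$ is holomorphic for $|\Im x|<1+r$. The functional equation of $\Gamma$ gives
\[
u_{\rho+1}(x-\tau-i)=\Bigl(\rho+\frac{ix}{1+i\tau}\Bigr)u_\rho(x).
\]
Hence, for real $x$,
\begin{equation}\label{bdry}
f_n(x-\tau-i)=\alpha(x)+\frac{ix}{1+i\tau}\,\beta(x),
\end{equation}
where $\alpha=\sum_{j\ge1}w_{nj}(r+j-1)u_{r+j-1}$ and $\beta=\sum_{j\ge1}w_{nj}u_{r+j-1}$ are real. By \eqref{w},
\[
\alpha=(r-1+n/q)\beta+f_{n-1}.
\]
The value \eqref{bdry} is real only if $x=0$ or $\beta(x)=0$. It then equals $Z_n$ or $f_{n-1}(x)$, and is positive. So $f_n$ omits $(-\infty,0]$ on the line $\Im x=-1$, and by conjugation on the line $\Im x=1$.

By Stirling's formula, the term $j=n$ dominates as $\Re x\to\pm\infty$. Uniformly in $|\Im x|\le1$ we have
\[
f_n(x)\sim C_\pm(\pm x)^{r+n-1}e^{(s_*\mp\pi/2)x},\qquad C_\pm>0.
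\]
Since $|s_*\mp\pi/2|<\pi$, the function $f_n$ omits $(-\infty,0]$ on the whole boundary of the rectangle $|\Re x|\le M$, $|\Im x|\le1$, for all large $M$. By the argument principle it has no zeros inside. On $\RR$ it is real, and positive near infinity, so it is positive.
\end{proof}

\begin{lemma}\label{kernel}
There is a finite positive measure $K$ such that, for all $\rho>0$,
\[
\Phi(\rho+1)=\rho\,\Phi(\rho)+\int u_{\rho+1}(-x)K(dx).
\]
\end{lemma}

\begin{proof}
We have $E'=-(1+\tau^2)e^{\tau s}\sin s$ and $E'^2-EE''=(1+\tau^2)e^{2\tau s}$. The function $Y=(1-E)/E'$ is holomorphic near $i\RR$ and bounded on it, and
\begin{equation}\label{parts}
(\rho+1)E^{-\rho-1}-\rho E^{-\rho}=(1+EY')E^{-\rho-1}-(YE^{-\rho})'.
\end{equation}
Moreover,
\[
1+EY'=\frac{1-E}{(1+\tau^2)\sin^2s}=\int_0^1e^{\tau vs}\,\frac s{\sin s}\,\frac{\sin vs}{\sin s}\,dv.
\]
This is the Laplace transform of a finite positive measure $K$. Indeed, $s/\sin s$ and $\sin vs/\sin s$ are the transforms of
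\[
\frac{\pi}{4\cosh^2(\pi x/2)}\qquad\text{and}\qquad\frac{\sin\pi v}{2(\cosh\pi x+\cos\pi v)}.
\]
Multiply \eqref{parts} by $\Gamma(\rho+1)/(2\pi i)$ and integrate over $i\RR$, where $E^{-\rho}$ decays exponentially. Fourier inversion gives the claim.
\end{proof}

\begin{lemma}\label{finite}
If $Z_n>0$ for $1\le n\le2q-2$, then $f_n>0$ for all $n$.
\end{lemma}

\begin{proof}
Put $G_n=\sum_jw_{nj}\Phi(r+j)$, with $G_n=0$ for $n<0$. For $n\ge1$, \eqref{w} and Lemma \ref{kernel} give
\begin{align}
nZ_n&=\frac qN(G_{n-1}-\zeta G_{n-q}),\label{rec1}\\
G_n-G_{n-1}&=\Bigl(r-1+\frac nq\Bigr)Z_n+\int f_n(-x)K(dx).\label{rec2}
\end{align}
Let $n\ge2q-1$ and suppose that $Z_1,\dots,Z_{n-1}>0$. Since $f_0=u_r>0$, Lemma \ref{wind} gives $f_1,\dots,f_{n-1}>0$. By \eqref{rec1}, $G_0,\dots,G_{n-2}>0$. The indices $n-q+1,\dots,n-1$ are all at least $q$, so summing \eqref{rec2} over them gives $G_{n-1}>G_{n-q}>0$. As $\zeta\le1$, \eqref{rec1} yields $Z_n>0$. Thus all $Z_n$ are positive, and so are all $f_n$.
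\end{proof}

For $n<q$ the sum $Z_n$ consists of one positive term. For $n=q+j$ with $0\le j\le q-2$ it has two terms, and it is positive exactly when
\[
\zeta<\zeta_j:=N\Bigl(\frac qN\Bigr)^q\frac{j!}{(q+j)!}\,\frac{\Phi(r+j+N)}{\Phi(r+j)}.
\]

\emph{Let $r\ge1/2$.} We show that $\zeta_j>1$. Put
\[
J(w)=\log\Gamma(w)-(w-\tfrac12)\log w+w-\tfrac12\log2\pi.
\]
For $\Re w>0$, Binet's formulas \cite[\S\S12.31--12.32]{WW}, the second integrated by parts, read
\begin{align*}
J(w)&=\int_0^\infty\Bigl(\frac12-\frac1v+\frac1{e^v-1}\Bigr)\frac{e^{-wv}}v\,dv\\
&=\frac1\pi\int_0^\infty\frac w{w^2+v^2}\log\frac1{1-e^{-2\pi v}}\,dv.
\end{align*}
They show that $0\le\Re J(w)\le J(\Re w)$ and that $J$ decreases on $(0,\infty)$. By \eqref{urho},
\[
\Phi(\rho)=\cos s_*\;\rho^\rho e^{-\rho}\exp\bigl(2\Re J(\rho(1+i\tau)/2)\bigr).
\]
The function $\sqrt{2\pi}\rho^\rho e^{-\rho}/\Gamma(\rho+\frac12)$ decreases to $1$, because $(\Gamma'/\Gamma)(\rho+\frac12)>\log\rho$. Consequently
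\[
1\le\frac{\sqrt{2\pi}\,\Phi(\rho)}{\cos s_*\,\Gamma(\rho+\frac12)}\le\chi(\rho):=\frac{\sqrt{2\pi}\,\rho^\rho e^{-\rho+2J(\rho/2)}}{\Gamma(\rho+\frac12)},
\]
and $\chi$ is decreasing. It follows that
\[
\zeta_j\ge\frac{N(q/N)^q}{(q+j)\,\chi(j+\frac12)}.
\]
Now
\[
\chi(\tfrac12)=\frac{\Gamma(1/4)^2}{4\sqrt\pi}<1.86,\qquad\chi(\tfrac32)=\frac{3\,\Gamma(3/4)^2}{2\sqrt\pi}<1.28.
\]
Since $(q/N)^N\ge2$, we get $\zeta_0>2/1.86$. For $j\ge1$ we use $q+j\le2N$ and $(q/N)^q>e$ to get $\zeta_j>e/2.56$. Both bounds exceed $1$. By Lemma \ref{finite}, $R$ is admissible for all $z\le z^*$.

\emph{Let $r<1/2$.} Suppose that $R$ is admissible for some $z$. Then $z\le z^*$, so $1/R\in\LL$ by the case $r=1$. Applying \eqref{binom} with $D=R$, we see that every smaller $z$ gives an admissible function too. The set of such $z$ is closed, so it is a half-line $(-\infty,z_\IV]$.

Lemma \ref{kernel} gives $\Phi(r+j+N)\ge(r+j)_N\Phi(r+j)$. Hence
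\[
\zeta_j\ge\frac{q(q/N)^N}{q+j}\,\frac{(r+j)_N}{(1+j)_N}>\frac{(r)_N}{N!}\ge\frac rN.
\]
Lemma \ref{finite} now gives \eqref{twosided}, and Theorem \ref{pos} is proved. \qed

\section{Proof of Theorem \ref{class}}\label{s:class}

\subsection{From the diagonal \eqref{diag} to the heat equation}
The substitution $R=L^{-A}$ and the elimination that leads to a quartic are taken from \cite[Section 4.1]{Ma}. For $A\ne0$, condition \eqref{diag} is equivalent to
\[
R_{11}=aR_1+bR_2-AcR,\qquad R_{22}=a'R_1+b'R_2-Ac'R,
\]
where subscripts denote partial derivatives.

Call two functions \emph{equivalent} if one is obtained from the other by an invertible affine change of variables and multiplication by the exponential of an affine function. The set $\Theta$ is carried along by the change of variables. For NEFs, this amounts to taking an affine image.

Replace $R$ by the equivalent function $e^{-Act}R(s+at,bt)$. With $\nu(\lambda)=(\lambda^2-a\lambda+Ac)/b$, the system becomes
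\begin{equation}\label{heat}
R_t=R_{ss},\qquad P(\partial_s)R=0,\qquad P=b^2(\nu^2-b'\nu-a'\lambda+Ac').
\end{equation}
Every monic real quartic $P$ arises in this way, already with $b=1$ and $c=0$.

An analytic solution of \eqref{heat} is determined by $R,R_s,R_{ss},R_{sss}$ at one point. So it is a linear combination of the four functions
\[
\partial_\lambda^j\,e^{\lambda s+\lambda^2t},\qquad P(\lambda)=0,\quad0\le j<\text{multiplicity of }\lambda.
\]
In particular $R$ is entire. Let $P_0$ be the monic polynomial of least degree with $P_0(\partial_s)R=0$. It is real and divides $P$.

The measure lies on a line exactly when $R$, $R_s$ and $R_t$ are linearly dependent. As $R_t=R_{ss}$, this means $\deg P_0\le2$. So for an NEF, $\deg P_0$ is $3$ or $4$. The possible configurations of the roots of $P_0$ lead to the following result, which is proved in Appendix \ref{app}.

\begin{proposition}\label{forms}
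Suppose that an NEF satisfies \eqref{diag} with $A>0$ and $b\ne0$. Then $R=L^{-A}$ is equivalent to an admissible function, with $U\subset\Theta$, given by one of the formulas \textup{(I)--(VIII)}. This function satisfies all the listed conditions other than, possibly, the bounds $z\le z_\I,\dots,z\le z_\IV$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{class}]
Proposition \ref{forms} and Theorem \ref{pos} show that the list is complete. Lemma \ref{easy} and Theorem \ref{pos} show that every function on it is admissible. It remains to find, for each of them, an equivalent solution of $R_t=R_{ss}$ with $\deg P_0\in\{3,4\}$. Write $e_\lambda=e^{\lambda s+\lambda^2t}$.

In (I) we may assume $p\ne1$, by symmetry. The equation $(p+q\lambda)^2=p+q\lambda^2$ has a real root, since it is linear for $q=1$ and has discriminant $4pq(p+q-1)$ otherwise. This root is neither $0$ nor $1$. Take $1-e_1-e_\lambda+ze_{p+q\lambda}$.

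In (II) take $-s-e_\lambda+ze_{-\sqrt q\lambda}$, with $\lambda=-\kappa/(q+\sqrt q)$.

In (IV) take $e^{-t}\cos s-e_\lambda+ze_{q\lambda+\kappa}$, where $1+(q\lambda+\kappa)^2=q(1+\lambda^2)$. This equation also has a real root: it is linear for $q=1$ and has discriminant $4q|\Omega|^2$ otherwise.

For the other types take
\begin{align*}
\text{(III)}\quad&-\tfrac12s^2-s-t+ze^{s+t},\\
\text{(V)}\quad&e^{-t}\cos s-1-\beta s,\\
\text{(VI)}\quad&e^{-t}\cos s-e^{-\gamma^2t}\cos(\gamma s+\varphi),\\
\text{(VII)}\quad&s^3+6st-\gamma,\\
\text{(VIII)}\quad&-e^{-t}\bigl(2t\cos s+(s-\varphi)\sin s\bigr).\qedhere
\end{align*}
\end{proof}

\begin{remark}\label{r:neg}
The same tools recover the main theorem of \cite{Ma}. Let $A<0$ and $r=-1/A$, so that $L=R^r$. At a boundary point of $\Theta$, the function $R$ can be neither zero (by Fatou's lemma) nor positive (by Landau's theorem). So $\Theta=\RR^2$. Since $|R(i\sigma,0)|^r=|L(i\sigma,0)|$ is bounded, the roots of $P_0$ are real and simple. Each exponential in $R$ dominates in some direction, so all the coefficients are positive. Expand $R^r$ at a vertex, as in Section \ref{ss:real}. The masses along an edge are then the coefficients of $(1+x)^r$, whence $r\in\NN$. This argument avoids the arithmetic hypothesis of \cite[Theorem 2.4]{Ma}, which fails, for example, for the roots $0,1,2,3$.
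\end{remark}

\appendix
\section{Proof of Proposition \ref{forms}}\label{app}

Throughout, $r=1/A$, and Lemma \ref{tube} applies to $R$ and $\Theta$. An invertible real affine map of the roots of $P_0$ replaces $R$ by an equivalent function, so we may normalize two real roots or one conjugate pair. Two lemmas serve to locate $\Theta$.

\begin{lemma}\label{PL}
Let $R=D(s)+\sum_jB_j(s)e^{h_jt}$ be a finite sum, where $h_j>0$ and the functions $D,B_j$ are entire and real on $\RR$. Suppose that $|D|\to\infty$ and $B_j/D\to0$ along every vertical line. Then there is a component $I$ of $\{D>0\}$ such that, for each compact $C\subset I$, $\Theta$ contains $C\times(-\infty,-T)$ for some $T$. Moreover, in the expansion $R^{-r}=\sum_hC_h(s)e^{ht}$ at $t=-\infty$, all $C_h$ are non-negative on $I$.
\end{lemma}

\begin{proof}
Fix $(s_0,t_0)\in\Theta$ and put
\[
M(\sigma)=\inf\{|R(s_0+i\sigma,t)|:\Re t\le t_0\}.
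\]
This function is continuous, and positive for large $\sigma$. If $M(\sigma)>0$, then $1/R$ is bounded and holomorphic in the half-plane. The Phragm\'en--Lindel\"of principle and \eqref{ridge} then give $M(\sigma)\ge R(s_0,t_0)$. So $M$ takes no value in $(0,R(s_0,t_0))$, and by continuity $M(0)\ge R(s_0,t_0)$.

Thus $D(s_0)>0$ and $\{s_0\}\times(-\infty,t_0]\subset\Theta$. Let $I$ be the component containing $s_0$. The first claim follows because $\Theta$ is a component of $\{R>0\}$. By uniqueness of the Laplace transform in $t$, we have $C_h(s)=\int e^{sx}\mu(dx\times\{h\})\ge0$.
\end{proof}

\begin{lemma}\label{aff}
Let $R=D(s)(-t-\psi(s))$, where $D$ and $D\psi$ are entire and real on $\RR$. Suppose that $\Theta$ meets $I\times\RR$, where $I$ is a component of $\{D>0\}$. Then $\Theta\supset\{s\in I,\ t<-\psi(s)\}$, and
\[
\Re\psi(s+i\sigma)\le\psi(s)\qquad\text{if }s\in I,\ D(s+i\sigma)\ne0.
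\]
In particular, $\psi$ is convex on $I$.
\end{lemma}

\begin{proof}
The set in question is connected and meets $\Theta$, and $R>0$ on it. If the inequality failed, the zero $(s+i\sigma,-\psi(s+i\sigma))$ of $R$ would contradict \eqref{ridge}. Letting $\sigma\to0$ gives $\psi''\ge0$.
\end{proof}

We now go through all configurations of the three or four roots of $P_0$.

\subsection{Simple real roots}\label{ss:real}
Here $R=\sum_j\alpha_je^{\langle v_j,\theta\rangle}$ with $\alpha_j\ne0$. The points $v_j=(\lambda_j,\lambda_j^2)$ are the vertices of a triangle or of a convex quadrilateral. We claim that, at some point of $\Theta$, one term exceeds the sum of the absolute values of the others.

Fix $\theta\in\Theta$. Suppose first that the vertices with $\alpha_j>0$ are consecutive. Choose $\xi$ and $h$ so that the numbers $\langle v_j,\xi\rangle-h$ are distinct and have the signs of the $\alpha_j$. Then $e^{-hu}R(\theta+u\xi)$ increases in $u$.

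Otherwise there are four vertices with alternating signs. Choose $\xi\neq0$ and $h$ with $\langle v_j,\xi\rangle=h$ at both negative vertices. Then $e^{-hu}R(\theta+u\xi)$ is convex in $u$. Changing the signs of $\xi$ and $h$ if necessary, it is non-decreasing for $u\ge0$.

In both cases the ray $\theta+u\xi$, $u\ge0$, stays in $\Theta$, and one term eventually dominates. This proves the claim.

Divide by the dominating term, and use the two adjacent edges as coordinate axes. We obtain
\[
R=1+\alpha_1e^s+\alpha_2e^t+ze^{ps+qt}.
\]
For a triangle $z=0$. For a quadrilateral, convexity gives $p,q>0$ and $p+q>1$. Also $(p,q)\ne(1,1)$, since no parallelogram is inscribed in a parabola.

The convex set $\{|\alpha_1|e^s+|\alpha_2|e^t+|z|e^{ps+qt}<1\}$ meets $\Theta$, so it lies in $\Theta$. On it the binomial series gives the atoms of $\mu$. The masses at $(1,0)$ and $(0,1)$ are $-r\alpha_1$ and $-r\alpha_2$, so a translation of $\theta$ makes $\alpha_1=\alpha_2=-1$. If $(p,q)\notin\NN^2$, the mass at $(p,q)$ is $-rz$, so $z\le0$. This is type (I).

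\subsection{A double real root or a conjugate pair, with simple real roots}
Move the double root to $0$, or the pair to $\pm i$. Then $R$ is equivalent to
\[
D(s)+\alpha_1e^{l_1s+h_1t}+\alpha_2e^{l_2s+h_2t},\qquad0<h_1\le h_2,\quad\alpha_1\ne0,
\]
with $D=-s$ or $D=\cos s$, and with $\alpha_2=0$ if $\deg P_0=3$. Lemma \ref{PL} applies with $I=(-\infty,0)$ or, after a translation, with $I=(-\pi/2,\pi/2)$.

The coefficient of $e^{h_1t}$ in $R^{-r}$ shows that $\alpha_1<0$, after relabelling if $h_1=h_2$. Taking $l_1s+h_1t+\log|\alpha_1|$ as the new $t$, we get
\[
R=D(s)-e^t+ze^{\kappa s+qt},\qquad q\ge1.
\]
Here $(q,\kappa)\ne(1,0)$, because the exponents are distinct. If $D=-s$, then $\kappa\ne0$, because two distinct non-zero vectors $(\lambda,\lambda^2)$ are not proportional. Rescaling then gives $\kappa=\pm1$.

Let $z>0$. If $q\notin\NN$, the coefficient of $e^{qt}$ is $-rze^{\kappa s}D^{-r-1}<0$, which is impossible. If $q\in\NN$, $D=-s$ and $\kappa=-1$, that coefficient is
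\[
\frac{(r)_q}{q!}(-s)^{-r-q}-rze^{-s}(-s)^{-r-1},
\]
which is negative near $s=-\infty$. We are left with types (II) and (IV).

\subsection{A triple root}
Let the triple root be $0$, and let the other root, if there is one, be $1$. Then $R=\alpha+\beta s+\gamma(s^2+2t)+\delta e^{s+t}$ with $\gamma\ne0$. Taking $s+t$ as the new $t$, completing the square and rescaling, we get
\[
R=\varepsilon(s^2+t)+ze^t,\qquad\varepsilon=\pm1.
\]

Suppose that $\varepsilon=1$, and take $(s_0,t_0)\in\Theta$ with $s_0\ne0$. For $t=t_0+i\eta$ put $s=s_0-i\Im(t+ze^t)/(2s_0)$. Then $R(s,t)$ is real. It is positive for $\eta=0$ and tends to $-\infty$ as $\eta\to\infty$. So it vanishes somewhere, contrary to \eqref{ridge}.

Thus $R=h(t)-s^2$, with $h(t)=ze^t-t$. The set $\Theta$ contains $\{0\}\times J$ for some component $J$ of $\{h>0\}$. If $z\le0$, then $J$ is unbounded below. If $z>0$, then $h$ is convex, so $J$ is unbounded. By Hadamard's theorem $h$ has infinitely many zeros, and $|t|=ze^{\Re t}$ shows that their real parts tend to $+\infty$. By \eqref{ridge}, $J$ is bounded above, so again it is unbounded below. Hence $U\subset\Theta$, and we have type (III).

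\subsection{A quadruple root}
With the root at $0$, $R$ is a combination of $1$, $s$, $s^2+2t$ and $s^3+6st$. Translations remove the second and third terms. After rescaling, $R=st+\varepsilon s^3-\gamma$ with $\varepsilon=\pm1$. Replacing $(s,t)$ by $(-s,-t)$ if necessary, we may assume that $\Theta$ meets $\{s<0\}$. By Lemma \ref{aff}, $\varepsilon s^2-\gamma/s$ is convex on $(-\infty,0)$. So $\varepsilon=1$ and $\gamma\ge0$, which is type (VII).

\subsection{Two double real roots}
With the roots $0$ and $1$, and with $s+t$ as the new $s$,
\[
R=\alpha+\beta s+(\gamma+\delta s)e^s+t(\delta e^s-\beta),\qquad\beta\delta\ne0.
\]
Lemma \ref{aff} applies, after changing the sign of $t$ if necessary. For integer $k$,
\[
\psi(s+2\pi ik)=\psi(s)\pm2\pi ik\,\frac{\delta e^s+\beta}{\delta e^s-\beta}.
\]
The fraction is not real when $\Im s=\pi/2$. So $\Re\psi$ is unbounded above on every vertical line, and this case does not occur.

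\subsection{A conjugate pair and a double real root}
With the roots $\pm i,\lambda,\lambda$, the function $R$ is equivalent to
\[
\cos s+\bigl(\alpha+\beta(s+2\lambda t)\bigr)e^{\lambda s+(1+\lambda^2)t},\qquad\beta\ne0.
\]
If $\lambda=0$, then $R=\cos s-B(s)e^t$ with $B$ affine. By Lemma \ref{PL}, after a translation, $B\ge0$ on $(-\pi/2,\pi/2)$. Normalizing $B(0)=1$ gives type (V).

If $\lambda\ne0$, a change of $t$ gives $R=\cos s+(\alpha+\beta's+\gamma t)e^t$ with $\gamma\ne0$. Take $(s_0,t_0)\in\Theta$, and let $T\to\infty$ along a sequence with $i\gamma e^{iT}=-|\gamma|e^{-is_0}$. Then, locally uniformly in $w\in\mathbb C$,
\[
T^{-1}R\bigl(s_0+i\log(2|\gamma|Te^{t_0}),\ t_0+iT+w\bigr)\to|\gamma|e^{t_0-is_0}(1-e^w).
\]
By Hurwitz's theorem, $R$ has zeros whose real parts tend to $(s_0,t_0)$. This contradicts \eqref{ridge}.

\subsection{Two distinct conjugate pairs}
If the real parts are equal, we may take the roots to be $\pm i$ and $\pm i\gamma$, with $0<\gamma<1$. Then $R$ is equivalent to $\cos s-\cos(\gamma s+\varphi)e^t$. By Lemma \ref{PL}, after a translation, $\cos(\gamma s+\varphi)\ge0$ on $(-\pi/2,\pi/2)$. This means that $|\varphi|\le(1-\gamma)\pi/2$ modulo $2\pi$, which is type (VI).

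A pair $\lambda\pm i\gamma$ contributes a multiple of $e^{\lambda s+(\lambda^2-\gamma^2)t}\cos(\gamma(s+2\lambda t)+\varphi)$. If the real parts of the two pairs differ, the arguments of the two cosines can serve as coordinates, and $R$ is equivalent to
\[
e^{\alpha s}\cos s-\delta e^{\beta t}\cos t,\qquad\delta\ne0,\quad(\alpha,\beta)\ne(0,0).
\]
Choose $\varepsilon=\pm1$ with $\varepsilon\alpha\ne\beta$, and take $(s_0,t_0)\in\Theta$. Put $s=s_0+i\varepsilon(T+C)$ and $t=t_0+iT+w$. As $T\to\infty$,
\[
\frac{\delta e^{\beta t}\cos t}{e^{\alpha s}\cos s}=c_0\,e^{-(1+i\varepsilon\alpha)C}\,e^{i(\beta-\varepsilon\alpha)T}\,e^{(\beta-i)w}\,(1+o(1)),
\]
with a constant $c_0\ne0$. Take $C=\log|c_0|$. Along a suitable sequence of $T$ the ratio tends to $e^{(\beta-i)w}$, locally uniformly in $w$. Hurwitz's theorem again contradicts \eqref{ridge}.

\subsection{A double conjugate pair}
With the roots $\pm i$ we have, for real $s$ and $t$,
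\[
R=e^{-t}\Re\bigl[(\alpha+\beta(s+2it))e^{is}\bigr],\qquad\alpha,\beta\in\mathbb C,\quad\beta\neq0.
\]
Translating $s$ and multiplying by a positive constant, we make $\beta=i$. Then $R$ is equivalent to $-t\cos s-(s-\varphi)\sin s$. Translate $s$ by a multiple of $\pi$ so that $\Theta$ meets $\{|s|<\pi/2\}$, and change the sign of $t$ if necessary. With a new $\varphi$ we get
\[
R=-t\cos s-\varepsilon(s-\varphi)\sin s,\qquad\varepsilon=\pm1.
\]
By Lemma \ref{aff}, $\varepsilon(s-\varphi)\tan s$ is convex on $(-\pi/2,\pi/2)$, and hence bounded below. This forces $\varepsilon(\pi/2\pm\varphi)\ge0$. So $\varepsilon=1$ and $|\varphi|\le\pi/2$, which is type (VIII).

These cases cover all real polynomials of degree three or four, and Proposition \ref{forms} is proved. \qed

\end{document}
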